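# Worst-Case Estimation under an Unknown Sampling Design: Optimal Sample Complexity and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chen, Valiant and Valiant, $n$ units hold arbitrary bounded values, a design produces a random sample set and a random target set, and the target mean must be estimated from the sample. Their algorithm uses $\mathrm{poly}(n,1/\epsilon)$ draws from the design. They asked whether the cost can be made independent of $n$, and whether infinite populations can be handled. We answer both questions. On designs whose best linear estimator has error at most $v$, the optimal excess error after $T$ draws is $\min\{1,nv,\sqrt{nv/T}\}$, up to universal constants. The upper bound comes from a one-pass algorithm that learns the matrix of a Ridge Regression. In general $\Omega(n)$ draws are necessary for any constant approximation factor, and for sets of bounded size we match this with nearly linear running time. When a good estimator spreads its weights over a constant fraction of the population, we obtain a running time independent of $n$, even for infinite populations.

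## 1 INTRODUCTION

Worst-case estimation from randomly collected data, introduced by Chen, Valiant and Valiant [8], makes no distributional assumption on the data. Each of $n$ units holds an arbitrary bounded value. A *design* produces a random sample set and a random target set, and the mean over the target must be estimated from the values in the sample. The model covers importance sampling, snowball sampling on a network and selective prediction [17].

A good estimator depends on the design, which is seldom available as a table. Often one has only a simulator or a record of earlier samples. The estimator must then be learned from draws of the design. These draws are sets of indices and carry no values.

Little is known about the cost of doing so. The algorithm in [8] uses $\mathrm{poly}(n,1/\epsilon)$ draws and time, and its error is at most $\frac{\pi}{2}R_{\rm lin}+\epsilon$, where $R_{\rm lin}$ is the error of the best linear estimator. The first open question in [8, Sec. 1.3] is whether the running time can be made independent of $n$, and whether efficient algorithms exist for infinite domains. Brown-Cohen [6] reduced the time, for an explicit list of $m$ draws, to $\tilde O((nR_{\rm lin}/\epsilon)^2(mn^{\omega-1}+n^{7/2}))$, where $\omega$ is the matrix multiplication exponent. He regards $m$ as being of order at least $n^2$. Recent minimax results for finite populations [2, 14, 15] treat the design as known or chosen. We know of no earlier lower bound on the number of draws.

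We settle the question of [8] in its own model, where the design is accessed through independent draws.

- **Draws.** If $R_{\rm lin}\le v$, a small excess error $\epsilon$ costs $\Theta(nv/\epsilon^2)$ draws. The guarantee $CR_{\rm lin}+\epsilon$, with $C\ge2$, costs $\Theta(n/(C\epsilon))$ draws. The lower bounds hold for nonlinear and computationally unbounded learners.
- **Time.** If a draw involves at most $k$ units, error $\frac\pi2R_{\rm lin}+\epsilon$ is attainable in time $n\log^3 n\cdot\mathrm{poly}(k/\epsilon)$. The dependence on $n$ is optimal up to the logarithms.
- **Infinite populations.** One can compete with all linear estimators whose weights have second moment at most $\rho$ in time $\mathrm{poly}(\rho/\epsilon)$, whatever the size of the population. A polynomial dependence on $\rho$ is necessary.

As in [8], our estimators are indexed by a positive semidefinite matrix. We update this matrix one draw at a time and apply an online-to-batch conversion [7], a technique used for Ridge Regression on labeled tasks by Denevi et al. [10]. Here there are no labels, and the matrix plays the role of the adversary, as in the no-regret approach to games and minimax estimation [11, 12]. We use the square-root regularizer of [1], which is related to the barrier method of [4]. The main new step is to let the ridge penalty cancel the second-order term in the regret. This is what replaces $n$ by $nv$, with no logarithmic loss.

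Sec. 2 sets up the problem and Sec. 3 describes the algorithm, which is analyzed in Sec. 4. Sec. 5 contains the lower bounds and the results on running time, and Sec. 6 lists the remaining questions. The longer proofs are in the appendix.

## 2 PROBLEM FORMULATION

The data are a vector $x\in[-1,1]^n$. A design $P$ is a distribution over pairs $Z=(A,B)$ of subsets of $[n]$, with $B\neq\emptyset$. Let $b_Z=\mathbf 1_B/|B|$. An estimator sees $Z$ and $x_A$ and predicts $b_Z^\top x$. When $P$ is known, the smallest worst-case error is
$$R_{\rm all}(P)=\inf_g\ \sup_{x}\ \mathbb E_{Z\sim P}\big(g(Z,x_A)-b_Z^\top x\big)^2 .$$

### 2.1 Linear Estimators

A *linear* estimator $w$ (called semilinear in [8]) predicts $w_Z^\top x$, where $w_Z$ is supported on $A$. Consider the convex sets
$$\mathcal D_{\rm lin}=\mathrm{conv}\{xx^\top:x\in\{\pm1\}^n\}\ \subseteq\ \mathcal D_{\rm sdp}=\{D\succeq0: D_{ii}=1\ \forall i\}.$$
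Throughout, $\mathcal D$ denotes either of them. Define
$$R_{\mathcal D}(w)=\max_{D\in\mathcal D}\mathbb E\,(w_Z-b_Z)^\top D(w_Z-b_Z),\qquad \chi(w)=\mathbb E\|w_Z-b_Z\|^2,$$
and $R_{\mathcal D}(P)=\min_wR_{\mathcal D}(w)$. We write $R_{\rm lin}$ and $R_{\rm sdp}$ for the two cases. By convexity in $x$, $R_{\rm lin}(w)$ is exactly the worst-case error of $w$.

Nesterov's theorem [16] states that $\max_{D\in\mathcal D_{\rm sdp}}\langle M,D\rangle\le\frac\pi2\max_{x\in\{\pm1\}^n}x^\top Mx$ for every $M\succeq0$. Hence $R_{\rm sdp}(w)\le\frac\pi2R_{\rm lin}(w)$, and
$$R_{\rm all}(P)\le R_{\rm lin}(P)\le R_{\rm sdp}(P)\le\tfrac\pi2R_{\rm lin}(P).\tag{1}$$
Every $D\in\mathcal D$ satisfies $\operatorname{tr}D=n$ and $b_Z^\top Db_Z\le1$. Also $I\in\mathcal D$, so $\chi(w)\le R_{\mathcal D}(w)$.

### 2.2 Learning from Draws of the Design

A *learner* $f$ does not know $P$. It receives training pairs $Z_1,\dots,Z_T$ and a test pair $Z$, all independent with law $P$, together with the values $x_A$ on the test sample. It may be randomized. Its risk is
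$$\mathcal E(f,P)=\sup_{x\in[-1,1]^n}\mathbb E\big(f(Z_1,\dots,Z_T,Z,x_A)-b_Z^\top x\big)^2 .$$

### 2.3 Connection with Ridge Regression

For $D\succeq0$ and $\eta>0$, let
$$\mathcal L_Z(D)=\min_{\operatorname{supp}a\subseteq A}(a-b)^\top(D+\eta I)(a-b),\qquad b=b_Z.\tag{2}$$
The minimizer is $a_A=b_A+(D_{AA}+\eta I)^{-1}D_{AA^c}b_{A^c}$. Thus the estimate $a^\top x$ keeps the observed values and fills in the others by Ridge Regression with kernel matrix $D$. We call $a$ the *ridge weights*.

## 3 INCREMENTAL LEARNING OF THE ESTIMATOR

Let $a_D(Z)$ be the ridge weights if $\mathcal L_Z(D)\le1$, and the zero vector otherwise. The algorithm moves $D$ towards the data on which its past weights would have erred most. It needs no values for this, because the error of weights $a$ on any $x$ is determined by the residual $a-b_Z$.

> **Algorithm 1**
>
> **Input:** $T$, $\mathcal D$, $\eta>0$, $\theta\in(0,1/4]$.
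>
> **Initialization:** $S_0=0$, $\ c=(\theta\eta)^{-1/2}$, $\ \psi(D)=2c\operatorname{tr}\big[(D+\eta I)^{1/2}\big]$.
>
> **For** $t=1$ to $T$:
> 1. Let $D_t$ maximize $\langle S_{t-1},D\rangle+\psi(D)$ over $\mathcal D$.
> 2. Draw $Z_t\sim P$ and set $r_t=a_{D_t}(Z_t)-b_{Z_t}$.
> 3. If $\mathcal L_{Z_t}(D_t)\le1$, set $S_t=S_{t-1}+r_tr_t^\top$. Otherwise set $S_t=S_{t-1}$.
>
> **Return** the linear estimator $a_{D_\tau}$, with $\tau$ uniform on $[T]$.

The algorithm stores $O(n^2)$ numbers and no past pairs. For $\mathcal D_{\rm sdp}$, step 1 is a smooth concave maximization over a semidefinite set. It is enough to solve it approximately (see Appendix A), which takes polynomial time.

## 4 THEORETICAL ANALYSIS

**Theorem 1 (Incremental Bound).** *Let $f$ be the learner of Algorithm 1. For every design $P$ and every linear estimator $w$,*
$$\mathcal E(f,P)\le(1+\theta)\big(R_{\mathcal D}(w)+\eta\chi(w)\big)+\frac{2n}{T\sqrt{\theta\eta(1+\eta)}}.\tag{3}$$
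*In particular, for $\theta=\eta/(4+4\eta)$,*
$$\mathcal E(f,P)\le\Big(1+\frac{5\eta}4\Big)R_{\mathcal D}(P)+\frac{4n}{\eta T}.\tag{4}$$
*If moreover $R_{\mathcal D}(P)\le v$ and $\eta=4\sqrt{n/(5vT)}$, then*
$$\mathcal E(f,P)\le R_{\mathcal D}(P)+\sqrt{20\,nv/T}.\tag{5}$$

### 4.1 Error Decomposition

The expected error of $f$ is convex in $x$, so it suffices to consider $x\in\{\pm1\}^n$. The matrix $D_t$ is independent of $Z_t$, which has the law of the test pair. Put $\ell_t=\min\{1,\mathcal L_{Z_t}(D_t)\}$. The error at $x$ is therefore
$$\frac1T\,\mathbb E\sum_t(r_t^\top x)^2=\underbrace{\frac{1+\theta}T\,\mathbb E\sum_t\ell_t}_{\text{ridge loss}}+\underbrace{\frac1T\,\mathbb E\sum_t\big[(r_t^\top x)^2-(1+\theta)\ell_t\big]}_{\text{regret}}.\tag{6}$$

### 4.2 Bounding the Ridge Loss

The weights $w_{Z_t}$ are feasible in (2), and $D_t\in\mathcal D$. Hence
$$\mathbb E[\ell_t\mid Z_1,\dots,Z_{t-1}]\le R_{\mathcal D}(w)+\eta\chi(w).\tag{7}$$

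### 4.3 Bounding the Regret

The following deterministic inequality is proved in Appendix A.

**Lemma 2 (Regret Bound).** *For every sequence of pairs and every $D\in\mathcal D$,*
$$\sum_{t=1}^Tr_t^\top Dr_t\le(1+\theta)\sum_{t=1}^T\ell_t+\frac{2n}{\sqrt{\theta\eta(1+\eta)}}.$$

**Proof of Theorem 1.** Insert (7) and Lemma 2, with $D=xx^\top$, into (6). This gives (3). For (4), take an optimal $w$ and use $\chi(w)\le R_{\mathcal D}(w)$, $(1+\theta)(1+\eta)=1+5\eta/4$ and $\sqrt{\theta\eta(1+\eta)}=\eta/2$. Substituting the value of $\eta$ gives (5). ∎

**Remark (High Probability).** The guarantee in [8] holds, for each $x$, with high probability over the training pairs. To obtain this form, clip each prediction $a_{D_t}(Z)^\top x$ to $[-1,1]$ and average over $t$. Let $e_t$ be the squared error of the $t$-th clipped prediction on $Z_t$. The variables $e_t-(1+\theta)\ell_t$ lie in $[-5/4,4]$, and Lemma 2 bounds their sum. By (7) and the Azuma–Hoeffding and Jensen inequalities, with probability $1-\delta$ the error exceeds the right side of (3) by at most $4\sqrt{\ln(1/\delta)/T}$.

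## 5 LEARNED DESIGN VERSUS KNOWN DESIGN

### 5.1 Statistical Comparison

The rate in (5) is optimal, whichever of the three benchmarks in (1) is used. The results of this subsection are proved in Appendix B.

**Theorem 3 (Minimax Rate).** *There is a universal $c_0>0$ with the following property. Let $n\ge5$, $v\in(0,1]$, $T\ge1$ and $\Delta=\min\{1,\,nv,\,\sqrt{nv/T}\}$. For each $R\in\{R_{\rm all},R_{\rm lin},R_{\rm sdp}\}$,*
$$c_0\Delta\ \le\ \inf_f\ \sup_{P:\,R_{\rm sdp}(P)\le v}\big[\mathcal E(f,P)-R(P)\big]\ \le\ 6\Delta .$$
*For $R=R_{\rm sdp}$, the upper bound is attained by a polynomial-time linear learner.*

By (1), defining the class through $R_{\rm lin}$ changes only the constants. For $\epsilon<c_0\min\{1,nv\}$, the sample complexity is thus $\Theta(nv/\epsilon^2)$. It stays bounded as $n$ grows exactly when $v=O(1/n)$. Allowing an approximation factor does not remove the dependence on $n$.

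**Corollary 4 (Approximation Factors).** *Let $2\le C\le n/51$ and $0<\epsilon\le1/4$. Algorithm 1 achieves $\mathcal E(f,P)\le CR_{\rm lin}(P)+\epsilon$ for all $P$ with $\lceil40n/(C\epsilon)\rceil$ draws. Every learner with this guarantee needs at least $n/(816C\epsilon)$ draws, even if $|A\cup B|\le51C$ always.*

A linear number of draws is needed even in the classical survey setting.

**Proposition 5 (Population Mean).** *Fix $C\ge1$. A learner with $\mathcal E(f,P)\le CR_{\rm lin}(P)+1/40$ on all designs that have $B=[n]$ and include units independently needs $\Omega(n/C^2)$ draws as $n\to\infty$.*

### 5.2 Computational Considerations

Lemma 2 also controls a *batch learner*, which has no parameters. It shuffles the $m=T+1$ training and test pairs and computes an optimal linear estimator for their empirical distribution $\hat P$. It then uses the weights assigned to the test pair.

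**Proposition 6 (Batch Bound).** *The batch learner satisfies*
$$\mathcal E(f,P)\le\mathbb E\,R_{\mathcal D}(\hat P)\le R_{\mathcal D}(P)+\sqrt{20\,nR_{\mathcal D}(P)/m}.$$

**Proof.** By exchangeability, as in [13], the expected error on the test pair equals the expected average error over the $m$ pairs. This gives the first inequality.

For the second, run Algorithm 1 on the $m$ pairs with $v=R_{\mathcal D}(P)$, or with $v\downarrow0$ if this value is zero. Average the weights given to repeated pairs. By convexity, $R_{\mathcal D}(\hat P)\le\max_{D}\frac1m\sum_tr_t^\top Dr_t$. Now apply Lemma 2 and (7) as in the proof of (5). ∎

**Theorem 7 (Nearly Linear Time).** *Suppose $|A\cup B|\le k$ always, and let $\epsilon\in(0,1)$. The batch learner for $\mathcal D_{\rm sdp}$ can be implemented, with additional risk $\epsilon$, in $m\log^3m\cdot\mathrm{poly}(k/\epsilon)$ arithmetic operations and Gaussian samples. In particular, risk $\frac\pi2R_{\rm lin}(P)+\epsilon$ is attainable in time $n\log^3n\cdot\mathrm{poly}(k/\epsilon)$.*

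The proof is in Appendix C. By Corollary 4, time $\Omega(n)$ is necessary already for constant $k$ and $\epsilon$.

### 5.3 Infinite Populations

By Corollary 4, no finite number of draws suffices for all designs on an infinite domain. We now give a condition under which the size of the population is irrelevant.

Let the population be a probability space $(\mathcal U,\nu)$ and the data a function $x:\mathcal U\to[-1,1]$. The design produces sets with $\nu(B)>0$, and the target is $\int b_Zx\,d\nu$ with $b_Z=\mathbf 1_B/\nu(B)$. A linear estimator is a family of functions $w_Z$ vanishing outside $A$. All functions are assumed jointly measurable. Put
$$R(w)=\sup_x\mathbb E\Big(\int(w_Z-b_Z)x\,d\nu\Big)^2,\qquad\rho(w)=\mathbb E\int\big[(w_Z-b_Z)^2+b_Z^2\big]d\nu .$$
For example, $\rho(w)=O(1/p)$ if the target and the estimate are averages over sets of measure at least $p$. For the uniform measure on $[n]$ and $B=[n]$, we have $\rho(w)\le1+nR(w)$.

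**Theorem 8 (Cost Independent of the Population).** *Given $\rho\ge2$ and $\epsilon\in(0,1/36]$, there is a learner running in time $\mathrm{poly}(\rho/\epsilon)$ whose risk is at most $\frac\pi2R(w)+\epsilon$ for every $w$ with $\rho(w)\le\rho$. It samples $O(\rho/\epsilon^2)$ units from $\nu$ and $O(\rho/\epsilon^{5/2})$ pairs from $P$. It queries only the membership of these units in these sets, and their values when they lie in the test sample.*

*If $\pi/2$ is replaced by a constant in $(\pi/2,2]$, then $O(\rho/\epsilon^2)$ pairs suffice. In both cases $\Omega(\rho/\epsilon^2)$ pairs are necessary.*

The proof is in Appendix D.

## 6 CONCLUSION AND FUTURE WORK

The number of draws needed to learn a worst-case estimator is governed by the population size times the optimal error. A cost independent of $n$ is impossible in general, and is possible when good weights are well spread.

Three questions remain. Our sharp lower bound uses random targets, and we have not determined the exact rate for $B=[n]$. The polynomial in Theorem 7 has high degree, and a running time nearly linear in $k$ would be useful. Finally, our lower bounds concern independent draws. Stronger access, such as drawing a pair that contains a chosen unit, may be cheaper.

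## APPENDIX

## A PROOF of LEMMA 2

For $Y\succ0$ and $M\succeq0$, expanding $\|Y^{1/2}M^{1/2}-cY^{-1/2}\|_F^2\ge0$ gives
$$2c\operatorname{tr}M^{1/2}\le\langle Y,M\rangle+c^2\operatorname{tr}Y^{-1},\tag{8}$$
with equality when $Y=cM^{-1/2}$.

Let $F_t(D)=\langle S_t,D\rangle+\psi(D)$. Fix $t$, and put $M=D_t+\eta I$ and $Q=\nabla\psi(D_t)=cM^{-1/2}$. Optimality of $D_t$ gives
$$\langle S_{t-1}+Q,\ D-D_t\rangle\le0\qquad\text{for all }D\in\mathcal D.\tag{9}$$

Write $S_t=S_{t-1}+rr^\top$, where $r$ is $r_t$ or $0$. Set $\ell=r^\top Mr$ and $y=\sqrt\eta\,\|r\|$. Step 3 of the algorithm ensures $y^2\le\ell\le1$. By Cauchy–Schwarz,
$$u:=r^\top Q^{-1}r\le\frac{\|r\|\,\|M^{1/2}r\|}{c}=\sqrt{\theta\ell}\;y\le\frac12 .$$
Thus $Q-rr^\top\succ0$. Since $c^2Q^{-2}=M$, the Sherman–Morrison formula gives
$$c^2\operatorname{tr}\big[(Q-rr^\top)^{-1}\big]=c^2\operatorname{tr}Q^{-1}+\frac{\ell}{1-u}.$$

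Take any $D\in\mathcal D$ and apply (8) to $D+\eta I$ and $Y=Q-rr^\top$. Then use (9) and the equality case of (8):
$$\begin{aligned}F_t(D)&\le\langle S_{t-1}+Q,D\rangle+\eta\operatorname{tr}Q+c^2\operatorname{tr}Q^{-1}+\frac{\ell}{1-u}-y^2\\&\le F_{t-1}(D_t)+\frac\ell{1-u}-y^2.\end{aligned}$$
The term $-y^2$ comes from the ridge penalty. It absorbs the second-order term, because
$$\frac\ell{1-u}-y^2\le\ell+2\sqrt\theta\,\ell^{3/2}y-y^2\le\ell+\theta\ell^3\le(1+\theta)\ell .$$

Chain these inequalities, taking $D=D_{t+1}$ for $t<T$. If $U$ is the set of rounds with $\mathcal L_{Z_t}(D_t)\le1$, we obtain
$$\sum_{t\in U}r_t^\top Dr_t\le\psi(D_1)-\psi(D)+(1+\theta)\sum_{t\in U}\ell_t .$$
For $t\notin U$ we have $r_t=-b_{Z_t}$, so $r_t^\top Dr_t\le1=\ell_t$. Finally, $\operatorname{tr}D_1=n$ and concavity of the square root give
$$\psi(D_1)-\psi(D)\le2cn\big(\sqrt{1+\eta}-\sqrt\eta\big)\le\frac{2cn}{\sqrt{1+\eta}}.\qquad∎$$

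Optimality of $D_t$ entered only through (9). If (9) holds with $\delta$ in place of $0$, the bounds of Theorem 1 increase by at most $\delta$.

## B PROOFS for SEC. 5.1

We use the following fact. Let $\sigma$ be a uniform sign, and suppose the laws of an observation $O$ given $\sigma=\pm1$ are at total variation distance $\zeta$. Then every estimate of $\sigma$ has mean squared error at least
$$1-\mathbb E\big(\mathbb E[\sigma|O]\big)^2\ge1-\mathbb E\big|\mathbb E[\sigma|O]\big|=1-\zeta.\tag{10}$$
A *trivial pair* is any fixed pair with $A=B$. The weights $b_Z$ make no error on it.

### B.1 A Lower Bound for Few Draws

**Lemma 9.** *Let $s$ be a positive integer with $3s\le n$, and let $q\in(0,1]$. For every learner there is a design with $R_{\rm sdp}(P)\le4q/s$ and $\mathcal E(f,P)\ge q(1-6sqT/n)$.*

**Proof.** Form $N=\lfloor n/(3s)\rfloor\ge n/(6s)$ disjoint blocks $G_j$ of size $3s$. Each contains a hidden set $W_j$ of size $s$. With probability $1-q$ the design returns a trivial pair. Otherwise it picks $j$ uniformly, picks a uniform $s$-subset $B$ of $G_j\setminus W_j$, and sets $A=G_j\setminus B$.

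Consider the estimator that averages over $A\setminus W_j$. Its residual is $\varsigma/s$, where $\varsigma$ is a uniform balanced sign vector on the $2s$ units of $G_j\setminus W_j$. On these units, $\mathbb E\varsigma\varsigma^\top\preceq\frac{2s}{2s-1}I\preceq2I$. Hence $R_{\rm sdp}(P)\le4q/s$.

Now choose the sets $W_j$ and signs $\xi_j$ independently and uniformly. Let $x=-\xi_j$ on $W_j$ and $x=\xi_j$ on the rest of $G_j$. With probability at least $q(1-qT/N)$, the test pair comes from a block $j$ that produced no training pair.

On this event, given all the pairs, $W_j$ is a uniform $s$-subset of $A$. The map $(W_j,\xi_j)\mapsto(A\setminus W_j,-\xi_j)$ preserves the conditional law and the observed values, and it flips the target $\xi_j$. So the conditional error is at least $1$. Some choice of the hidden sets and signs has error at least the average. ∎

### B.2 A Lower Bound for Many Draws

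**Lemma 10.** *Let $n\ge5$ and $v\in(0,1]$. For every learner there is a design with $R_{\rm sdp}(P)\le v$ and*
$$\mathcal E(f,P)\ge R_{\rm sdp}(P)+\tfrac1{384}\min\{v,\sqrt{nv/T}\}.$$

**Proof.** Form $N=\lfloor n/5\rfloor\ge n/9$ disjoint copies of $\mathbb Z_5$, with hidden signs $\sigma_1,\dots,\sigma_N$. Let $\alpha=\frac14\min\{1,\sqrt{N/(vT)}\}$ and $\mu=(1-\alpha)/4$.

With probability $1-v$, the design $P_\sigma$ returns a trivial pair, so $R_{\rm sdp}(P_\sigma)\le v$. Otherwise it picks a copy $j$ and a unit $i$ in it uniformly, sets $A=\{i\}$, and picks $B$ according to the table. The last column defines a linear estimator $w^\sigma$.

| $B$ | Probability | Weight on $x_i$ |
|---|---|---|
| $\{i+1,i+2\}$ | $(1-\alpha+\sigma_j\alpha)/2$ | $\mu$ |
| $\{i+2,i+4\}$ | $(1-\alpha-\sigma_j\alpha)/2$ | $\mu$ |
| $\{i+1\}$ | $\alpha/2$ | $\mu+\sigma_j/4$ |
| $\{i+2\}$ | $\alpha/2$ | $\mu-\sigma_j/4$ |

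*The error of $w^\sigma$ is constant.* For $D\in\mathcal D_{\rm sdp}$, let $c_1,c_2$ be the average entries of $D$ at cyclic distances $1$ and $2$ in copy $j$. Averaged over $i$, the four rows give the quadratic forms
$$\mu^2-\mu(c_1+c_2)+\tfrac{1+c_1}2,\qquad\mu^2-\mu(c_1+c_2)+\tfrac{1+c_2}2,\qquad a_1^2-2a_1c_1+1,\qquad a_2^2-2a_2c_2+1,$$
where $a_1,a_2$ are the last two weights. In the expectation over rows, the coefficient of $c_1$ is
$$-(1-\alpha)\mu+\tfrac14(1-\alpha+\sigma_j\alpha)-\alpha(\mu+\sigma_j/4)=0 .$$
The coefficient of $c_2$ vanishes in the same way. So on every sign vector the error of $w^\sigma$ equals $R_{\rm sdp}(w^\sigma)$, which is at least $R_{\rm sdp}(P_\sigma)$.

*It is also a posterior mean.* The sign patterns $(+,+,+,+,+)$, $(+,+,+,-,-)$ and $(+,+,-,+,-)$ have $(c_1,c_2)$ equal to $(1,1)$, $(\frac15,-\frac35)$ and $(-\frac35,\frac15)$. Their convex hull contains $(\mu+h,\mu-h)$ whenever $|h|\le(1-\mu)/3$, and in particular for $h=\pm1/4$.

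Draw $\sigma$ uniformly. In copy $j$, draw $x$ from a mixture of these patterns with $h=\sigma_j/4$, followed by a uniform rotation and a uniform global sign. Then $\mathbb E[x_{i'}\mid x_i,\sigma]=c_dx_i$ for units at distance $d$. So $(w^\sigma_Z)^\top x$ is the conditional mean of the target given $\sigma$ and everything the learner sees. By orthogonality,
$$\mathbb E_\sigma\big[\mathcal E(f,P_\sigma)-R_{\rm sdp}(P_\sigma)\big]\ge\mathbb E\big(f-(w^\sigma_Z)^\top x\big)^2.\tag{11}$$

*The signs are hard to learn.* Flipping $\sigma_j$ changes the law of one pair by a Kullback–Leibler divergence of $\frac vN\alpha\ln\frac1{1-2\alpha}\le4v\alpha^2/N$. By Pinsker's inequality, the two laws of the training pairs are within total variation $\sqrt{2Tv\alpha^2/N}<1/2$.

With probability $v\alpha$ the test pair comes from one of the last two rows. On this event neither that pair nor $x_i$ carries information about $\sigma$, and approximating $w_Z^\sigma$ amounts to estimating $\sigma_j/4$. By (10), the right side of (11) is at least $v\alpha/32$. The claim follows from $N\ge n/9$. ∎

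### B.3 Proof of Theorem 3

*Lower bound.* By (1) it suffices to treat $R_{\rm sdp}$. If $\Delta<60v$, Lemma 10 gives an excess of at least $\Delta/(60\cdot384)$.

Otherwise apply Lemma 9 with $q=\Delta/15\ge4v$ and $s=\lceil4q/v\rceil\le5q/v$. Then $3s\le\Delta/v\le n$ and $R_{\rm sdp}(P)\le v\le q/4$. Also $6sqT/n\le30q^2T/(nv)\le2/15$. So the excess is at least $q/2=\Delta/30$.

*Upper bound.* Predicting zero has risk at most $1$. Using the weights $b_Z$ restricted to $A$ has risk at most
$$\mathbb E\|(b_Z)_{A^c}\|_1^2\le n\min_w\chi(w)\le nv .$$
Together with (5), this settles $R_{\rm sdp}$ in polynomial time. If $T<n/v$, then $v<\sqrt{nv/T}$, so (5) bounds the entire risk by $6\sqrt{nv/T}$. It remains to compete with $R_{\rm all}$ when $T\ge n/v$.

For this we use exponential weights [11] on $\{\pm1\}^n$, with $\beta=\sqrt{n/(vT)}\le1$ and a uniform initial distribution $p_1$. Let $f_t$ be the posterior mean of the target under the prior $p_t$. Let $g_t(x)\in[0,4]$ be its squared error on $Z_t$, and set $p_{t+1}\propto p_te^{\beta g_t/4}$. Since $e^{\beta z}\le1+(\beta+\beta^2)z$ on $[0,1]$, every sign vector satisfies
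$$\sum_tg_t(x)\le(1+\beta)\sum_t\mathbb E_{p_t}g_t+\frac{4n\ln2}\beta .$$
Given the past, the expectation of $\mathbb E_{p_t}g_t$ is a Bayes risk, and so is at most $R_{\rm all}(P)$. Hence $f_\tau$, with $\tau$ uniform, has error at most $R_{\rm all}(P)+4\sqrt{nv/T}$ on every sign vector.

For general $x$, let $\tilde x_i$ be independent signs with means $x_i$, and predict $\mathbb E_{\tilde x}f_\tau(Z,\tilde x_A)$. Jensen's inequality gives the same bound. ∎

### B.4 Proof of Corollary 4

For the upper bound, use (4) with $\mathcal D_{\rm sdp}$ and $\eta=C/10$, and note that $\frac\pi2(1+C/8)\le C$.

For the lower bound, use Lemma 9 with $q=4\epsilon$, $s=\lceil16C\rceil\le17C$ and a singleton trivial pair. Then $CR_{\rm lin}(P)+\epsilon\le q/2$, which forces $6sqT/n\ge1/2$. ∎

### B.5 Proof of Proposition 5

Let $p=40C/n$. Independently make each unit *light* with probability $2/3$ and *heavy* otherwise. Light units are included with probability $p$ and heavy units with probability $2p$. Inverse-probability weights have error at most $1/(np)$, so the assumed guarantee gives risk at most $1/20$.

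Let $\xi$ be a uniform sign. Put $x_i=\xi$ on light units and $x_i=-\xi$ on heavy ones. The mean squared distance between the target and $\xi/3$ is at most $1/n$.

Given $\xi$, the observations of different units are independent. Let $Q_p$ be the law of $T$ independent Bernoulli$(p)$ variables. The probability that a unit has training history $h$, lies in the test sample and shows $+1$ is $\frac23pQ_p(h)$ if $\xi=1$, and $\frac23pQ_{2p}(h)$ if $\xi=-1$. The two are exchanged for the value $-1$, and the remaining outcomes do not depend on $\xi$.

The total variation distance between the two cases is therefore at most $\frac43np^2T$. If this is at most $1/4$, then (10) gives $\mathbb E(f-\xi/3)^2\ge1/12$, a contradiction for large $n$. Hence $T>3/(16np^2)=\Omega(n/C^2)$. ∎

## C PROOF of THEOREM 7

We follow the primal–dual method of Arora and Kale [3] and use their regret bound. It states that if $G_1,\dots,G_J$ are symmetric $d\times d$ matrices of norm at most $L$, if $\gamma\in(0,1]$, and if $X_j\propto\exp(\frac\gamma L\sum_{i<j}G_i)$ has unit trace, then
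$$\lambda_{\max}\Big(\sum_jG_j\Big)\le\sum_j\langle G_j,X_j\rangle+L\Big(\gamma J+\frac{\ln d}\gamma\Big).\tag{12}$$

Let $V=R_{\rm sdp}(\hat P)\le1$. Keep only the $d\le km$ units that occur in the pairs. Let $p_i$ be the fraction of pairs with $i\in A_t\cup B_t$. Put $\Pi=\mathrm{Diag}(p)$, $\kappa=\operatorname{tr}\Pi\le k$ and $W=4/\epsilon^2$. For residuals $r_1,\dots,r_m$ and $z\in\{0,W\}^d$, define
$$g(D)=\frac1m\sum_tr_t^\top Dr_t+\sum_ip_iz_i(1-D_{ii}).$$

**The response.** Given the Gram matrix $\tilde D$ of vectors $v_i$, let $D'$ be the Gram matrix of the vectors $v_i/\max\{1,\|v_i\|\}$. Let $r_t$ be the residual of the ridge weights for $D'$ with $\eta=\epsilon$. Set $z_i=W$ exactly when $\tilde D_{ii}>1$.

Comparing with zero weights in (2) gives $\|r_t\|^2\le2/\epsilon$. Raising the diagonal of $D'$ to one gives a member of $\mathcal D_{\rm sdp}$, so $\frac1m\sum_tr_t^\top D'r_t\le(1+\epsilon)V$, as in (7). By the Young and Cauchy–Schwarz inequalities,
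$$r_t^\top\tilde Dr_t\le(1+\epsilon)\,r_t^\top D'r_t+\frac2\epsilon\|r_t\|^2\sum_{i\in A_t\cup B_t}(\|v_i\|-1)_+^2 .$$
Since $(\|v_i\|-1)_+^2\le(\tilde D_{ii}-1)_+$, the second part of $g$ cancels the average of the last term. Thus
$$g(\tilde D)\le(1+\epsilon)^2V\le V+3\epsilon.\tag{13}$$

**The iteration.** When $\operatorname{tr}(\Pi D)=\kappa$, the matrix $X=\Pi^{1/2}D\Pi^{1/2}/\kappa$ has unit trace and $g(D)=\langle G,X\rangle$, where
$$G=\kappa\,\Pi^{-1/2}\Big(\frac1m\sum_tr_tr_t^\top\Big)\Pi^{-1/2}-\kappa\,\mathrm{Diag}(z)+(p^\top z)I .$$
Since $\frac1m\sum_tr_tr_t^\top\preceq\frac2\epsilon\Pi$, we have $\|G\|\le L:=2kW$. The matrix $G$ has $O(mk^2)$ nonzero entries, in a fixed pattern.

Run (12) with $\gamma=\epsilon/L$ and $J=\lceil\gamma^{-2}\ln(2d)\rceil$, and let $D_j$ correspond to $X_j$. In round $j$, respond to a matrix $\tilde D_j$ that satisfies
$$(1-\gamma)D_j\preceq\tilde D_j\preceq(1+\gamma)D_j\quad\text{on every principal block }A_t\cup B_t.\tag{14}$$
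Then $|g_j(D_j)-g_j(\tilde D_j)|\le2\gamma W\kappa\le\epsilon$. By (12) and (13), $\frac1J\sum_jg_j(xx^\top)\le V+6\epsilon$ for every sign vector $x$. The second part of $g_j$ vanishes at $xx^\top$. By convexity, the weights averaged over the $J$ rounds have worst-case error at most $V+6\epsilon$ under $\hat P$.

**The sketch.** The matrix $Y=\frac\gamma{2L}\sum_{i<j}G_i$ has norm at most $\gamma J$. A Taylor polynomial $E$ of $e^Y$, of degree $O(\gamma J+\log(1/\gamma))$, has relative error at most $\gamma/20$ on every eigenvalue. Take a fresh $d\times h$ standard Gaussian matrix $\Gamma$, and let the $v_i$ be the rows of $\sqrt\kappa\,\Pi^{-1/2}E\Gamma/\|E\Gamma\|_F$.

The singular values of a $k\times h$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt h$ with probability at least $1-2e^{-u^2/2}$ [9]. Choose $h=O(\gamma^{-2}(k+\log(mJk/\epsilon)))$. Then, except with probability $\epsilon^2/k$, the matrix $E\Gamma\Gamma^\top E/h$ is within a factor $1\pm\gamma/20$ of $E^2$ on all blocks in all rounds. The blocks cover the diagonal, so the traces agree within the same factor. This proves (14).

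On the failure event the squared error is at most $2k/\epsilon$, which adds at most $2\epsilon$ to the risk. The exchangeability argument of Proposition 6 then gives risk at most $\mathbb EV+8\epsilon$, and we rescale $\epsilon$.

The number of rounds, the degree and $h$ are each at most $\log m\cdot\mathrm{poly}(k/\epsilon)$. One sparse product costs $O(mk^2h)$, and one response costs $O(m(k^2h+k^3))$. This gives the stated time. For the last claim, take $m=O(n/\epsilon^2)$ in Proposition 6 and use (1). ∎

## D PROOF of THEOREM 8

Let $\delta$ be a small constant multiple of $\epsilon$. Draw $n=\lceil\rho/\delta^2\rceil$ independent units $u_1,\dots,u_n$ from $\nu$. A pair $Z$ induces $A'=\{j:u_j\in A\}$ and $B'=\{j:u_j\in B\}$. Let $b'=\mathbf 1_{B'}/|B'|$, or $b'=0$ if $B'$ is empty. The proof of Theorem 1 allows this, since it uses only $b'^\top Db'\le1$.

Run Algorithm 1 on the induced design with $\mathcal D_{\rm sdp}$, $\theta=\delta$, $\eta=1/\delta$ and $T=\lceil n/\sqrt\delta\rceil$. Apply the result to the values $x'_j=x(u_j)$ and clip to $[-1,1]$. The risk is at most $4$, so we may fix $w$ with $\rho(w)\le\rho$ and $R(w)\le3$.

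**The target.** Let $\hat b_j=b_Z(u_j)/n$ and $w'_j=w_Z(u_j)/n$. Then $\|b'-\hat b\|_1\le|1-\|\hat b\|_1|$, and the right side has mean square at most $\rho/n\le\delta^2$. Also, $\hat b^\top x'$ is unbiased for the true target, with mean squared error at most $\delta^2$. So the induced and true targets differ by at most $2\delta$ in root mean square.

**The comparator.** We use symmetrization, as is done for random submatrices in [18]. Let $\phi(u)\in L^2(P)$ be the function $Z\mapsto(w_Z-b_Z)(u)$, so that $\int\|\phi\|^2d\nu\le\rho$. By duality, $\sqrt{R(w)}=\sup_{\|h\|\le1}\int|\langle h,\phi\rangle|\,d\nu$, and
$$H:=\max_{y\in\{\pm1\}^n}\big\|(w'-\hat b)^\top y\big\|_{L^2(P)}=\sup_{\|h\|\le1}\frac1n\sum_j|\langle h,\phi(u_j)\rangle| .$$
The symmetrization and contraction inequalities [5], with independent signs $\varepsilon_j$, give
$$\mathbb EH\le\sqrt{R(w)}+\frac2n\,\mathbb E\Big\|\sum_j\varepsilon_j\phi(u_j)\Big\|\le\sqrt{R(w)}+2\delta .$$
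Deleting the $j$-th term changes $H$ by at most $\|\phi(u_j)\|/n$, so the Efron–Stein inequality gives $\operatorname{Var}H\le\delta^2$. Replacing $\hat b$ by $b'$ costs another $\delta$ in root mean square. Hence
$$\mathbb E\,R_{\rm lin}(w')\le\big(\sqrt{R(w)}+4\delta\big)^2 .$$
Given $Z$, the size $|B'|$ is binomial. So $\mathbb E\|b'\|^2\le\mathbb E\frac2{1+|B'|}\le\mathbb E\frac2{n\nu(B)}\le2\delta^2$, and
$$\mathbb E\chi(w')\le3\,\mathbb E\big(\|w'-\hat b\|^2+\|\hat b\|^2+\|b'\|^2\big)\le9\delta^2 .$$

**The risk.** Apply (3) conditionally on the units, together with Nesterov's theorem. The error for the induced target is at most
$$(1+\theta)\Big[\frac\pi2\big(\sqrt{R(w)}+4\delta\big)^2+9\delta\Big]+\frac{2n\delta}{T\sqrt\theta}=\frac\pi2R(w)+O(\delta).$$
Passing to the true target adds $O(\delta)$. Taking instead a small constant $\theta$ and $T=n$ gives the version with $O(\rho/\epsilon^2)$ pairs. All computations involve matrices of order $n=O(\rho/\epsilon^2)$, so the time is $\mathrm{poly}(\rho/\epsilon)$.

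**The lower bound.** Use Lemma 9 with $s=32$, $q=4\epsilon$ and a population of $96N$ units, where $N=\lfloor(\rho-1)/(36\epsilon)\rfloor\ge1$. Let $\nu$ be uniform, and let the trivial pair consist of the whole population. The estimator in that proof has $\rho(w)\le1+9qN\le\rho$ and $2R(w)+\epsilon\le q/2$. The guarantee therefore forces $T\ge N/(4q)=\Omega(\rho/\epsilon^2)$. ∎
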